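# The Silverstein Equation Is Nearly the Worst Case for the Many Instruments Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random matrix theory gives formulas for the bias of two-stage least squares with a Ridge first stage, and for the variance of its bias-adjusted version. They are derived for instruments that are linear combinations of independent variables, which excludes group dummies and interactions. We ask how much worse the estimators can perform when the instruments are merely i.i.d. across observations and have the same covariance matrix. The bias is at most 9/8 times its random matrix value, and the optimally tuned variance is at most 27/25 times its random matrix value. Both constants are sharp, and both bounds allow more instruments than observations. For each population spectrum we find the exact worst case. It is attained by stratified instruments, and it agrees with the random matrix formula only if the spectrum is a single point.

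## 1 Introduction

This paper asks how optimistic the formulas of random matrix theory (RMT) for instrumental variables (IV) estimation can be when the instruments do not follow the random matrix model. We show that the possible error is small, and we determine it exactly.

Two-stage least squares (2SLS) is inconsistent when the number of instruments $k$ is proportional to the sample size $n$ (Bekker, 1994). The adjustment of Nagar (1959) repairs this as long as $k<n$. Farbmacher, Groh, Mühlegger and Vollert (2024), hereafter FGMV, extend the adjustment to a Ridge first stage and to $k>n$. They express the bias and the variance through the solution of the Silverstein equation, and they derive the optimal penalty.

Their formulas involve the instruments only through the covariance matrix $\Sigma$, so they can be used to plan a study or to compare estimators. They are derived for $Z=W\Sigma^{1/2}$, where $W$ has i.i.d. entries. In applications, however, many instruments often come from dummies and interactions, as in Angrist and Krueger (1991). The Silverstein equation generally fails for such instruments, and $\Sigma$ no longer determines the performance of the estimators.

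We obtain three results for arbitrary i.i.d. instruments. First, the bias of 2SLS-Ridge exceeds its RMT value by a factor of at most $9/8$, at every penalty. Second, the bias-adjusted estimator remains consistent and asymptotically normal, even if $k>n$. At the optimal penalty its variance exceeds the RMT value by at most 8%, and by less than 1% if the population first-stage $R^2$ is at most 0.1. Third, for each population spectrum the exact worst case is given by a one-dimensional maximization. It occurs when the sample is divided into strata with separate sets of instruments. These designs show that the constants $9/8$ and $27/25$ cannot be improved.

We keep two assumptions of FGMV: normal homoskedastic errors, and random first-stage coefficients as in Chamberlain and Imbens (2004). We drop all restrictions on the dependence between the instruments of one observation. Independence across observations is needed. If $k\ge n$ and the rows of $Z$ are orthogonal and of equal length, the adjustment removes the entire signal.

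The nearest work in RMT gives conditions under which the usual limit persists (Bai and Zhou, 2008; Yaskov, 2015), or derives other limits for particular models (El Karoui, 2009; Benaych-Georges and Couillet, 2016). Distribution-free bounds are known in regression. Opper and Vivarelli (1999) replace the sample covariance by its mean, and Sollich and Halees (2002) study how tight bounds based on the spectrum alone can be. Mourtada (2022) shows that normal regressors are almost the most favorable ones for least squares, and Holzmüller (2021) extends his bound to ridgeless regression.

We borrow the device of adding one exchangeable observation from Yaskov (2015), Mourtada (2022) and Mourtada and Rosasco (2022). For $\Sigma=I_k$, this device and Jensen's inequality already show that the RMT value is extremal, and we claim no novelty for that case. For general $\Sigma$ the RMT value is not extremal, and we know of no earlier sharp bound on the discrepancy.

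In econometrics, Anatolyev and Yaskov (2017) study how leverages depend on the instrument distribution when $k<n$. Hansen and Kozbur (2014) allow $k>n$ for a jackknifed Ridge estimator, under the condition that enough signal survives the regularization. For the estimator of FGMV we prove that it does.

## 2 Model and 2SLS-Ridge Estimation

The model is
$$y=\beta x+\varepsilon,\qquad x=Z\pi+\nu, \tag{2.1}$$
where $y,x\in\mathbb R^n$ and the $n\times k$ matrix $Z$ has rows $z_i'$.

**Assumption 1 (Errors).** The pairs $(\varepsilon_i,\nu_i)$ are i.i.d. centered normal and independent of $(Z,\pi)$. They have variances $\sigma_\varepsilon^2,\sigma_\nu^2>0$, covariance $\sigma_{\varepsilon\nu}$ and correlation $\rho\in(-1,1)$.

**Assumption 2 (Arbitrary Instruments).**

a) For each $n$, the $z_i$ are i.i.d. with $\mathrm E[z_iz_i']=\Sigma$. The eigenvalues of $\Sigma$ lie in a fixed interval $[t_0,t_1]\subset(0,\infty)$.

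b) $k/n\to\gamma\in(0,\infty)$, and the spectral distribution $H_n$ of $\Sigma$ converges weakly to a limit $H$, normalized so that $\int t\,dH(t)=1$.

c) The variables $\|z_1\|^2/k$ are uniformly integrable over $n$.

We call a sequence of such distributions a *design*. Part c) holds, for example, if the instruments have bounded fourth moments. It also holds for mutually exclusive group dummies multiplied by $\sqrt k$.

**Assumption 3 (Random Coefficients).** The vector $\pi$ is independent of $Z$. The variables $\sqrt k\,\pi_j$ are independent, with mean zero, variance $\alpha^2>0$ and uniformly bounded fourth moments.

Write $F=\alpha^2/(\gamma\sigma_\nu^2)$ and $R^2=\alpha^2/(\alpha^2+\sigma_\nu^2)$. For a penalty $\lambda>0$, let
$$K=ZZ'/n,\qquad P_\lambda=I_n-\lambda(K+\lambda I_n)^{-1},\qquad \widehat v=\tfrac1n\operatorname{tr}(K+\lambda I_n)^{-1}.$$
The adjustment of FGMV is $\widehat s=\operatorname{tr}(P_\lambda)/n=1-\lambda\widehat v$, and their adjusted smoother is $S_\lambda=P_\lambda-\widehat sI_n$. The 2SLS-Ridge estimator and its bias-adjusted version are
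$$\widetilde\beta_\lambda=\frac{x'P_\lambda y}{x'P_\lambda x},\qquad \widehat\beta_\lambda=\frac{x'S_\lambda y}{x'S_\lambda x}.$$
The optimal penalty of FGMV is $\lambda^*=(1+\rho^2)/F$.

## 3 Results on Random Matrices with Arbitrary Rows

The bias and the optimally tuned variance will turn out to depend on the design only through $\widehat v$. We therefore first determine the possible limits of $\widehat v$. The normalization $\int t\,dH=1$ is not used in this section.

For $0<u<1/\lambda$, define
$$q(t,u)=\frac{\gamma\,tu}{(1+tu)(1-\lambda u)},$$
which increases from $0$ to $\infty$ in $u$. Suppose that $Z=W\Sigma^{1/2}$, where $W$ has i.i.d. entries with mean zero and variance one. Silverstein (1995) shows that $\widehat v$ then converges to the unique root $v$ of
$$\int q(t,v)\,dH(t)=1. \tag{3.1}$$
This is the Silverstein equation $1/v=\lambda+\gamma\int t/(1+tv)\,dH(t)$, rearranged.

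Other limits arise when the unknown in (3.1) is allowed to depend on $t$. Call a continuous function $u:[t_0,t_1]\to(0,1/\lambda)$ a *profile*, and set
$$Q(u)=\int q(t,u(t))\,dH(t),\qquad L(u)=\int u(t)\,q(t,u(t))\,dH(t)+\frac{1-Q(u)}{\lambda}.$$

**Lemma 3.1.** *Let $u$ be a profile with $Q(u)\le1$. For every sequence $\Sigma$ as in Assumption 2, there is a design with $\widehat v\to_p L(u)$.*

In this design, the principal components with variance near $t$ are nonzero only in their own stratum. That stratum contains the share $q(t,u(t))\,dH(t)$ of the sample.

The smallest limit of this kind is easy to compute. For $0<\theta<2/\lambda$ and $t>0$, the equation
$$te^2=2(\theta-e)-\lambda(\theta-e)^2 \tag{3.2}$$
has exactly one positive root,
$$e=e_\theta(t)=\frac{\sqrt{1+t\theta(2-\lambda\theta)}-1+\lambda\theta}{t+\lambda}\in(0,\theta).$$
Define
$$\Psi(\theta)=2\theta-\lambda\theta^2-\gamma\int t\,e_\theta(t)^2\,dH(t),\qquad v_{\min}=\sup_{0<\theta<2/\lambda}\Psi(\theta). \tag{3.3}$$

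**Lemma 3.2.** *We have $v_{\min}=\min\{L(u):Q(u)=1\}$. Moreover, $0<v_{\min}\le v$, with equality if and only if $H$ is a point mass.*

Both lemmas are proved in Appendix A. The next theorem shows that no design, stratified or not, goes below $v_{\min}$.

**Theorem 3.3.**

*a) Let $z_1,\dots,z_n$ be i.i.d. with any distribution such that $\mathrm E[z_iz_i']=\Sigma$ is positive definite. Let $v_{\min,n}$ be (3.3) with $(\gamma,\lambda,H)$ replaced by $\big(\frac k{n+1},\frac{n\lambda}{n+1},H_n\big)$. Then*
$$\mathrm E\operatorname{tr}P_\lambda\le n+1-n\lambda\,v_{\min,n}.$$

*b) Under Assumption 2, $\widehat v\ge v_{\min}-o_p(1)$.*

*c) For every sequence $\Sigma$ as in Assumption 2, each number in $[v_{\min},1/\lambda)$ is the probability limit of $\widehat v$ under some design.*

*Proof.* See Appendix B. ∎

The choice $\theta=1/\lambda$ in (3.3) recovers the familiar Jensen bound $\widehat s\le\gamma\int t/(t+\lambda)\,dH+o_p(1)$. That bound exceeds one, and so says nothing, when $\gamma>1$ and $\lambda$ is small.

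We now compare the worst case with the RMT value. Let $T=\gamma\int t\,dH$, and for a number $u\in(0,1/\lambda]$ define
$$s(u)=1-\lambda u,\qquad a(u)=\frac{T}{s(u)}-\lambda,\qquad J(u)=T+\lambda-\frac1u. \tag{3.4}$$
In the terminology of FGMV, $s(v)/\gamma$ is the price of the bias-adjustment and $a(v)$ is the Ridge amplifier of $F$. The quantity $J(\widehat v)$ is asymptotically the arithmetic mean of the eigenvalues of $K+\lambda I_n$ minus their harmonic mean. It will determine the variance. The function $s$ decreases in $u$, while $a$ and $J$ increase.

**Theorem 3.4.** *For all $\gamma$, $\lambda$ and $H$, we have $J(v)>0$ and*

*a) $s(v_{\min})\le\frac98\,s(v)$ and $a(v_{\min})\ge\frac89\,a(v)$;*

*b) $J(v_{\min})\ge\big(1-\kappa(s(v))\big)J(v)\ge\frac{25}{27}J(v)$, where*
$$\kappa(s)=\frac{4s\,(1+\sqrt{5+4s})}{(3+\sqrt{5+4s})^3}.$$

*The function $\kappa$ increases on $[0,1]$, with $\kappa(s)\le s/11$ and $\kappa(1)=2/27$. The constants in a) are the best possible. For each $s\in(0,1)$, the constant $\kappa(s)$ is the best possible among all $(\gamma,\lambda,H)$ with $s(v)=s$.*

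*Proof.* See Appendix C. ∎

The constant $9/8$ has a simple origin. Take $\lambda=1$ and $n/2$ instruments with very large variance. Add a great many instruments whose small variances sum to $n/2$. If all instruments are jointly normal, $\widehat s$ is close to $2/3$. Now let each set of instruments be nonzero on its own half of the sample. The average leverage is then close to $1$ on the first half and $1/2$ on the second, so $\widehat s$ is close to $3/4$.

Combining Theorems 3.3a and 3.4a gives a bound on the degrees of freedom of Ridge that needs no asymptotics.

**Corollary 3.4.1.** *In the setting of Theorem 3.3a, let $v_n>0$ solve $\operatorname{tr}[v_n\Sigma(I_k+v_n\Sigma)^{-1}]=n+1-n\lambda v_n$. Then*
$$\mathrm E\operatorname{tr}P_\lambda\le\tfrac98\operatorname{tr}[v_n\Sigma(I_k+v_n\Sigma)^{-1}].$$

## 4 2SLS Estimation with Arbitrary Instruments

### 4.1 Worst-Case Bias

From now on $T=\gamma$. Define
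$$b(u)=\frac{\sigma_{\varepsilon\nu}}{\sigma_\nu^2}\,\frac1{F\,a(u)+1}.$$
The bias approximation of FGMV is $b(v)$.

**Theorem 4.1.** *Under Assumptions 1–3, for every $\lambda>0$ we have $\widetilde\beta_\lambda-\beta=b(\widehat v)+o_p(1)$, and*
$$|\widetilde\beta_\lambda-\beta|\le|b(v_{\min})|+o_p(1),\qquad |b(v_{\min})|\le\tfrac98\,|b(v)|.$$
*For every sequence $\Sigma$, some design attains the first bound. The factor $9/8$ cannot be replaced by a smaller universal constant.*

*Proof.* See Appendix D. ∎

### 4.2 Bias-Adjustment

Because $\operatorname{tr}S_\lambda=0$, the adjustment removes the noise term in every design. What needs proof is that it leaves some signal. By Theorem 3.4b, it always does.

**Theorem 4.2.** *Under Assumptions 1–3, for every $\lambda>0$,*
$$\frac{x'S_\lambda x}{n}=\frac{\alpha^2}{\gamma}\,\lambda\widehat v\,J(\widehat v)+o_p(1)\ \ge\ \frac{\alpha^2}{\gamma}\,\lambda v_{\min}J(v_{\min})-o_p(1).$$
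*The constant on the right is positive, and $\widehat\beta_\lambda\to_p\beta$.*

*Proof.* See Appendix D. ∎

## 5 Variance and the Role of the Tuning Parameter

### 5.1 Worst-Case Asymptotic Variance

Define
$$V_n(\lambda)=\frac{\gamma\sigma_\varepsilon^2}{\alpha^2}\,\frac{\operatorname{tr}[S_\lambda^2(K+\lambda^*I_n)]/n}{\big(\operatorname{tr}(S_\lambda K)/n\big)^2}. \tag{5.1}$$
With $v$, $v_{\min}$ and $J$ evaluated at $\lambda=\lambda^*$, let
$$V_{\rm RMT}=\frac{\gamma\sigma_\varepsilon^2}{\alpha^2J(v)},\qquad V_{\max}=\frac{\gamma\sigma_\varepsilon^2}{\alpha^2J(v_{\min})}.$$

FGMV write $n$ times their optimal variance as $\sigma_\varepsilon^2\sigma_\nu^2\alpha^{-4}[\gamma F+\gamma(1+\rho^2)p/f]$, where $p=s(v)/\gamma$ and $f=1-(\lambda^*+\gamma)p$. This equals $V_{\rm RMT}$, because $f+\lambda^*p=\lambda^*v$ and $f=\lambda^*vJ(v)/\gamma$. Their variance estimator is
$$\widehat{\rm Var}=\frac{\widehat\varepsilon'\widehat\varepsilon}{n}\,\frac{x'S_\lambda^2\widetilde x}{(x'S_\lambda x)^2},\qquad \widehat\varepsilon=y-x\widehat\beta_\lambda,\qquad \widetilde x=x+\widehat\varepsilon\,\frac{\widehat\varepsilon'x}{\widehat\varepsilon'\widehat\varepsilon}.$$

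**Theorem 5.1.** *Let Assumptions 1–3 hold.*

*a) For every $\lambda>0$, $\sqrt{n/V_n(\lambda)}\,(\widehat\beta_\lambda-\beta)\to_d N(0,1)$ and $n\widehat{\rm Var}/V_n(\lambda)\to_p1$. If $\widehat\lambda\to_p\lambda$, then $\sqrt n(\widehat\beta_{\widehat\lambda}-\widehat\beta_\lambda)\to_p0$.*

*b) $V_n(\lambda^*)\le V_{\max}+o_p(1)$. For every sequence $\Sigma$, each number in $(\sigma_\varepsilon^2/\alpha^2,\,V_{\max}]$ is the probability limit of $V_n(\lambda^*)$ under some design.*

*c) We have*
$$V_{\rm RMT}\ \le\ V_{\max}\ \le\ \frac{V_{\rm RMT}}{1-\kappa(\min\{\gamma,R^2\})}\ \le\ \frac{27}{25}\,V_{\rm RMT}.$$
*The first inequality is an equality if and only if $H$ is a point mass. The factor $27/25$ cannot be replaced by a smaller universal constant.*

*Proof.* See Appendix E. ∎

The possible error of the RMT formula is thus almost entirely on the safe side. The true variance can be arbitrarily close to $\sigma_\varepsilon^2/\alpha^2$, the variance of the IV estimator that knows $\pi$. It can never exceed the formula by more than 8%.

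The same constant applies to the information in the sample, so it is not a special feature of this estimator.

**Corollary 5.1.1.** *Suppose in addition that $\pi$ is normal. Let $\mathcal I_n$ be the Fisher information for $\beta$ given $Z$, with $\alpha^2$ and the error covariance matrix treated as nuisance parameters. Then*
$$\frac{\mathcal I_n}{n}=\frac{\alpha^2J(\widehat v)}{\gamma\sigma_\varepsilon^2}+o_p(1)\qquad\text{at }\lambda=\frac{1-\rho^2}{F}.$$
*Hence every design asymptotically carries at least $25/27$ of the information of normal instruments with the same $\Sigma$, and this fraction is sharp. Normal instruments minimize the information if and only if $H$ is a point mass.*

*Proof.* See Appendix F. ∎

### 5.2 Other Choices of the Tuning Parameter

FGMV obtain $\lambda^*$ from a first-order condition in the RMT limit. It is in fact a global minimizer of (5.1) for every $Z$, and moderate mistuning costs little. A penalty that is far too small, however, destroys the robustness of the RMT formula.

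**Theorem 5.2.**

*a) If $K$ is not a multiple of $I_n$, then for all $\lambda>0$,*
$$1\le\frac{V_n(\lambda)}{V_n(\lambda^*)}\le\frac{(\lambda+\lambda^*)^2}{4\lambda\lambda^*}.$$

*b) Let $\Sigma=I_k$ and $\gamma>1$. For every constant $C$ there are a penalty $\lambda$ and a design under which the limit of $V_n(\lambda)$ exceeds $C$ times its limit under normal instruments.*

*Proof.* See Appendix F. ∎

For example, any penalty between $\lambda^*/2$ and $2\lambda^*$ gives an asymptotic variance of at most $\frac98\cdot\frac{27}{25}V_{\rm RMT}=1.215\,V_{\rm RMT}$ in every design.

## 6 Conclusion

For general i.i.d. instruments, the Silverstein equation no longer gives the limit of 2SLS-Ridge, but it comes close to giving the worst case. The bias can exceed its RMT value by at most one eighth, and the optimally tuned variance of the adjusted estimator by at most 8%. Stratified instruments approach both bounds. Calculations based on the formulas of FGMV therefore become asymptotic guarantees after multiplication by these constants. The results rely on random first-stage coefficients and homoskedastic normal errors. We make no claim for a fixed $\pi$ or under heteroskedasticity.

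## Appendix A Proof of Lemmas

### Proof of Lemma 3.1

The construction extends a two-block isotropic example of Adamczak (2011); see also Yaskov (2015).

Write $q(t)=q(t,u(t))$. Partition $[t_0,t_1]$ into finitely many intervals $\Delta_l$ whose interior endpoints are not atoms of $H$. Let $\Pi_l$ be the spectral projection of $\Sigma$ for $\Delta_l$, let $k_l$ be its rank, and set
$$p_l=Q(u)\,\frac{\int_{\Delta_l}q\,dH_n}{\int q\,dH_n}.$$
With probability $p_l$, draw $z_i$ from $N(0,\Pi_l\Sigma/p_l)$. With probability $1-Q(u)$, set $z_i=0$. Then $\mathrm E[z_iz_i']=\Sigma$.

Since $q$ is bounded away from zero and infinity, the ratios $k_l/(kp_l)$ with $k_l>0$ are bounded uniformly in $n$ and in the partition. The same therefore holds for $\mathrm E[(\|z_i\|^2/k)^2]$, which gives Assumption 2c.

After sorting the observations, $K$ is block diagonal. Let $n_l$ be the size of stratum $l$. The zero rows contribute $(1-Q(u))/\lambda+o_p(1)$ to $\widehat v$, and strata with $H(\Delta_l)=0$ contribute $o_p(1)$. For the other strata,
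$$\frac{n_l}{np_l}\to_p1,\qquad \frac{n_l}{n}\to_p\int_{\Delta_l}q\,dH,\qquad\frac{k_l}{n}\to\gamma H(\Delta_l).$$
Apply Silverstein's theorem to block $l$, conditionally on the stratum labels. The normalized trace of its resolvent converges to the root $u_l$ of
$$\int_{\Delta_l}q(t,u_l)\,dH=\int_{\Delta_l}q(t,u(t))\,dH.$$
Because $q(t,\cdot)$ increases, $u_l$ lies between the infimum and the supremum of $u$ on $\Delta_l$. The limit of $\widehat v$ thus differs from $L(u)$ by at most the largest oscillation of $u$ on a cell.

For each $j$, take a partition with oscillation at most $1/j$. Choose $N_j>N_{j-1}$ such that, under this partition, $\Pr(|\widehat v-L(u)|>2/j)\le1/j$ for all $n\ge N_j$. Using partition $j$ for $N_j\le n<N_{j+1}$ proves the lemma. ∎

### Proof of Lemma 3.2

Write $e=e_\theta(t)$, $c_0=1-\lambda\theta$, $c=c_0+\lambda e$ and $\mu=2\theta-\lambda\theta^2$. The definitions and (3.2) give
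$$c_0^2=1-\lambda\mu,\qquad c^2=1-\lambda te^2,\qquad \mu=(t+\lambda)e^2+2c_0e=(t-\lambda)e^2+2ce. \tag{A.1}$$
It follows that
$$u(u-\mu)+e^2(1+tu)(1-\lambda u)=(e-cu)^2.$$
Multiply by $\gamma t/[(1+tu)(1-\lambda u)]$ and integrate. For every profile with $Q(u)=1$ and every $\theta$, this yields
$$L(u)-\Psi(\theta)=\gamma\int\frac{t\,(e-cu)^2}{(1+tu)(1-\lambda u)}\,dH\ \ge0. \tag{A.2}$$

For $\theta<1/\lambda$ we have $c_0>0$, so $u_\theta=e/c$ is a profile. It tends uniformly to $0$ as $\theta\downarrow0$ and to $1/\lambda$ as $\theta\uparrow1/\lambda$. By continuity, $Q(u_{\theta_0})=1$ for some $\theta_0$. Then (A.2) gives $L(u_{\theta_0})=\Psi(\theta_0)$. This positive number is therefore both the minimum of $L$ and the maximum of $\Psi$.

Now apply (A.2) with $\theta_0$ and the constant profile $v$. We obtain $v\ge v_{\min}$, with equality only if $u_{\theta_0}=v$ holds $H$-almost everywhere. By (A.1), $e$ decreases strictly in $t$, and hence so does $u_{\theta_0}$. Equality thus forces $H$ to be a point mass. Conversely, if $H$ is a point mass, then $Q(u)=1$ forces $u=v$ at that point. ∎

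## Appendix B Proof of Theorem 3.3

**Part a).** Put $N=n+1$ and $\lambda_n=n\lambda/N$, and add an independent copy $z_N$. Let
$$r_i=z_i/\sqrt N,\qquad A=\lambda_nI_k+\sum_{i=1}^Nr_ir_i',\qquad A_i=A-r_ir_i'.$$
Then $\operatorname{tr}P_\lambda=k-\lambda_n\operatorname{tr}A_N^{-1}$. Let $B$ be a deterministic symmetric matrix, let $c_0$ be a real number, and put $C=c_0I_k+B$. We use two inequalities.

First, $\operatorname{tr}X^2\le\operatorname{tr}X'X$ for every real square matrix $X$. With $X=A^{-1/2}CA^{1/2}$, this gives
$$\operatorname{tr}C^2\le\operatorname{tr}(CA^{-1}CA)=\lambda_n\operatorname{tr}(C^2A^{-1})+\sum_{i=1}^Nr_i'CA^{-1}Cr_i. \tag{B.1}$$
Second, the variational formula for an inverse quadratic form gives
$$r_i'CA^{-1}Cr_i=\max_{\xi\in\mathbb R^k}\big\{2\xi'Br_i-\xi'A_i\xi+2c_0\,\xi'r_i-(\xi'r_i)^2\big\}\le r_i'BA_i^{-1}Br_i+c_0^2. \tag{B.2}$$

The vector $r_i$ is independent of $A_i$, the $A_i$ are identically distributed, and $A^{-1}\preceq A_N^{-1}$. Inserting (B.2) into (B.1) and taking expectations therefore gives
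$$\operatorname{tr}C^2\le Nc_0^2+\mathrm E\operatorname{tr}\big[(\lambda_nC^2+B\Sigma B)A_N^{-1}\big].$$

Define $e_\theta$, $\mu$ and $\Psi_n$ with the parameters $(k/N,\lambda_n,H_n)$. Choose $c_0=1-\lambda_n\theta$ and $B=\lambda_ne_\theta(\Sigma)$. By (A.1), $C^2=I_k-\lambda_n\Sigma e_\theta(\Sigma)^2$, so $\lambda_nC^2+B\Sigma B=\lambda_nI_k$. Hence
$$\mathrm E\operatorname{tr}P_\lambda\le Nc_0^2+\operatorname{tr}(I_k-C^2)=N(1-\lambda_n\mu)+\lambda_n\operatorname{tr}[\Sigma e_\theta(\Sigma)^2]=N\big(1-\lambda_n\Psi_n(\theta)\big).$$
Optimizing over $\theta$ proves a).

**Part b).** For fixed $\theta\in(0,2/\lambda)$ we have $\Psi_n(\theta)\to\Psi(\theta)$, so $\liminf\mathrm E\widehat v\ge v_{\min}$.

Let $G=(\sum_{j\ne i}z_jz_j'+n\lambda I_k)^{-1}$. Deleting row $i$ lowers $\operatorname{tr}P_\lambda$ by $n\lambda\,z_i'G^2z_i/(1+z_i'Gz_i)$, which lies in $[0,1]$. Replacing a row thus changes $\operatorname{tr}P_\lambda$ by at most one. The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}P_\lambda)\le n/2$, so $\widehat v-\mathrm E\widehat v\to_p0$.

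**Part c).** For $\omega\in(0,1]$, the profile $\omega u_{\theta_0}$ satisfies $Q\le1$. The value $L(\omega u_{\theta_0})$ is continuous in $\omega$, equals $v_{\min}$ at $\omega=1$, and tends to $1/\lambda$ as $\omega\downarrow0$. Lemma 3.1 completes the proof. ∎

## Appendix C Proof of Theorem 3.4

Multiplying $\lambda$ and all population eigenvalues by a constant divides $v$ and $v_{\min}$ by that constant. It leaves $s(v)$ and all ratios in the theorem unchanged. We may therefore assume $v=1$.

Write $s=s(v)=1-\lambda\in(0,1)$ and $J=J(v)$. Define the measure $\Gamma$ by $d\Gamma=\gamma\frac t{1+t}\,dH$. By (3.1), its total mass is $s$. Hence $J=T-s=\int t\,d\Gamma>0$.

Take $\theta=1+\delta$ with $0\le\delta<1$, and put $w=\theta-e\in(0,\theta)$. Equation (3.2) reads $te^2=w(2-\lambda w)$, so
$$(1+t)e^2-\theta^2=w(sw-2\delta)=t\,m_\delta(w),\qquad m_\delta(w)=(1+\delta-w)^2\,\frac{sw-2\delta}{2-\lambda w}.$$
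Since $\gamma te^2\,dH=(1+t)e^2\,d\Gamma$, we obtain
$$v_{\min}\ \ge\ \Psi(1+\delta)=1-\delta^2-\int t\,m_\delta(w)\,d\Gamma\ \ge\ 1-\delta^2-M_\delta J, \tag{C.1}$$
where $M_\delta=\max_{0\le w\le1+\delta}m_\delta(w)$. The two parts of the theorem use different choices of $\delta$.

**Part a).** Let $\xi=\lambda s/T\in(0,\lambda)$ and $\delta=(1-\xi)s/(1+\lambda)$. For $0\le w\le1+\delta$ and $e=1+\delta-w$, we have $sw-2\delta=s(\xi-e)$. We also have $2-\lambda w\ge1$, because $1+\delta\le2/(1+\lambda)$. Therefore
$$M_\delta\le s\max_{e\ge0}e^2(\xi-e)=\frac{4s\xi^3}{27}.$$

We use three further facts:

- $\xi J=s(\lambda-\xi)\le s(1-\xi)$;
- $\lambda s\le1/4$;
- $\lambda s/(1+\lambda)^2\le1/8$, which is equivalent to $(1-3\lambda)^2\ge0$.

With these, (C.1) gives
$$\frac{s(v_{\min})}{s}-1\le\frac{\lambda}{s}(\delta^2+M_\delta J)\le(1-\xi)\Big(\frac{1-\xi}{8}+\frac{\xi^2}{27}\Big)\le(1-\xi)\Big(\frac18-\frac{\xi}{64}\Big)\le\frac{1-\xi}{8+\xi}.$$
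Thus $s(v_{\min})\le9s/(8+\xi)\le9s/8$. Since $T\xi/s=\lambda$, it also follows that
$$a(v_{\min})\ge\frac{T(8+\xi)}{9s}-\lambda=\frac89\Big(\frac Ts-\lambda\Big)=\frac89\,a(v).$$

**Part b).** The function $m_0(w)=sw(1-w)^2/(2-\lambda w)$ is maximized on $[0,1]$ where $w(2-\lambda w)=1-w$, that is, at $w_*=2/(3+\sqrt{5+4s})$. Hence
$$M_0=sw_*^2(1-w_*)=\kappa(s).$$
For fixed $w$, the factor $s/(2-w+sw)$ increases in $s$, so $\kappa$ increases. Since $w_*\le2/(3+\sqrt5)$, we have $\kappa(s)/s<0.0902<1/11$.

Next we show that $M_\delta\le(1-\delta)^2\kappa(s)$. Only values with $sw>2\delta$ matter. For these, $w'=(w-2\delta)/(1-\delta)$ lies in $(0,1]$, and $1+\delta-w=(1-\delta)(1-w')$. Moreover,
$$sw'(2-\lambda w)-(sw-2\delta)(2-\lambda w')=2\delta\,[\lambda(2-w')+sw']\ge0.$$
Thus $m_\delta(w)\le(1-\delta)^2m_0(w')$, as required.

Write $\kappa=\kappa(s)$ and choose $1-\delta=1/(1+\kappa J)$. Then (C.1) gives
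$$v_{\min}\ge2(1-\delta)-(1-\delta)^2(1+\kappa J)=\frac1{1+\kappa J}.$$
Hence $J(v_{\min})=J+1-1/v_{\min}\ge(1-\kappa)J$.

**Sharpness of a).** Here we do not impose $v=1$. Let $\lambda=1$, and let $\gamma H$ have mass $1/2$ at $1/\eta$ and mass $1/(2\eta)$ at $\eta$, where $\eta\downarrow0$. Equation (3.1) becomes
$$1-v=\frac{v}{2(\eta+v)}+\frac{v}{2(1+\eta v)}.$$
This implies $v\ge1/3$ and then $v\to1/3$.

Now take a profile that gives each atom the share $1/2$. Its values at the two atoms solve $1-u_1=u_1/(\eta+u_1)$ and $1-u_2=u_2/(1+\eta u_2)$. Thus $u_1\to0$ and $u_2\to1/2$, and Lemma 3.2 gives $\limsup v_{\min}\le1/4$. Together with part a), this shows that $s(v_{\min})/s(v)\to9/8$. Since $T\to\infty$, we also get $a(v_{\min})/a(v)\to8/9$.

**Sharpness of b).** Fix $s\in(0,1)$, and put $\lambda=1-s$ and $\tau=1/(1-w_*)$. By (3.2), $e_1(\tau)=1-w_*$. Let $\Gamma$ have mass $\eta$ at $\tau$ and mass $s-\eta$ at $\eta^2$. This defines $\gamma$ and $H$ with $v=1$. We have $J=\eta\tau+O(\eta^2)$, and the equality in (C.1) gives
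$$\Psi(1)=1-\kappa(s)\,\eta\tau+O(\eta^2).$$

Choose a profile with $u(\tau)=e/c$ for $\theta=1$, and choose $u(\eta^2)$ so that $Q(u)=1$. Note that
$$q\,dH=\frac{(1+t)u}{(1+tu)(1-\lambda u)}\,d\Gamma.$$
The atom at $\tau$ has share $O(\eta)$, and therefore $u(\eta^2)=1+O(\eta)$.

In (A.2) with $\theta=1$, the atom at $\tau$ contributes zero. At $t=\eta^2$, both $e$ and $c$ equal $1+O(\eta^2)$, so that atom contributes $O(\eta^2)$. Hence $v_{\min}=1-\kappa(s)\eta\tau+O(\eta^2)$, and $J(v_{\min})/J\to1-\kappa(s)$ as $\eta\downarrow0$. ∎

## Appendix D Proof of Theorems 4.1 and 4.2

Let $\chi_i=\|z_i\|^2/k$. Uniform integrability gives $n^{-1}\sum_i\chi_i\to_p1$ and $\max_i\chi_i/n\to_p0$. Thus $\operatorname{tr}(K)/n\to_p\gamma$. Moreover,
$$\operatorname{tr}K^2=\frac{k^2}{n^2}\sum_i\chi_i^2+\frac1{n^2}\sum_{i\ne j}(z_i'z_j)^2=o_p(n^2),$$
because the second term has mean at most $\operatorname{tr}\Sigma^2=O(n)$.

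Let $M$ be a symmetric matrix that depends only on $Z$ and satisfies $\|M\|\le1$. Given $Z$, the form $\pi'Z'MZ\pi/n$ has mean $\alpha^2\operatorname{tr}(MK)/k$. By Assumption 3, its conditional variance is at most a constant times $k^{-2}\operatorname{tr}K^2$. Hence
$$\frac{\pi'Z'MZ\pi}{n}=\frac{\alpha^2}{\gamma}\frac{\operatorname{tr}(MK)}{n}+o_p(1). \tag{D.1}$$
Given $(Z,\pi)$, the remaining terms of $x'Mx/n$ and $x'M\varepsilon/n$ have variances $O_p(1/n)$. Therefore
$$\frac{x'Mx}{n}=\frac{\alpha^2}{\gamma}\frac{\operatorname{tr}(MK)}{n}+\sigma_\nu^2\frac{\operatorname{tr}M}{n}+o_p(1),\qquad \frac{x'M\varepsilon}{n}=\sigma_{\varepsilon\nu}\frac{\operatorname{tr}M}{n}+o_p(1). \tag{D.2}$$
By Theorems 3.3b and 3.4b, both $\widehat v$ and $J(\widehat v)$ exceed a positive constant with probability tending to one.

**Theorem 4.1.** We have $\operatorname{tr}(P_\lambda K)=\operatorname{tr}K-\lambda\operatorname{tr}P_\lambda$. Taking $M=P_\lambda$ in (D.2) gives
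$$\widetilde\beta_\lambda-\beta=\frac{\sigma_{\varepsilon\nu}\widehat s+o_p(1)}{\sigma_\nu^2\,[F(\gamma-\lambda\widehat s)+\widehat s\,]+o_p(1)}.$$
The denominator is bounded away from zero, because $\gamma-\lambda\widehat s=J(\widehat v)+\widehat s^{\,2}/\widehat v$. The ratio is thus $b(\widehat v)+o_p(1)$. The bounds and their attainment follow from the monotonicity of $a$ and Theorems 3.3 and 3.4a.

For the sharpness of $9/8$, rescale the first example of Appendix C so that $\int t\,dH=1$. Use a design with $\widehat v\to_pv_{\min}$, take $\sigma_{\varepsilon\nu}\neq0$, and let $F$ be large.

**Theorem 4.2.** By definition,
$$S_\lambda(K+\lambda I_n)=\lambda\widehat v\,(K+\lambda I_n)-\lambda I_n. \tag{D.3}$$
Since $\operatorname{tr}S_\lambda=0$, taking traces gives
$$\frac{\operatorname{tr}(S_\lambda K)}{n}=\lambda\widehat v\,\widehat J,\qquad \widehat J=\frac{\operatorname{tr}K}{n}+\lambda-\frac1{\widehat v}=J(\widehat v)+o_p(1). \tag{D.4}$$
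Now (D.2) with $M=S_\lambda$ gives the stated expansion of $x'S_\lambda x/n$, and Theorem 3.3b gives its lower bound. It also gives $x'S_\lambda\varepsilon/n\to_p0$, which proves consistency. ∎

## Appendix E Proof of Theorem 5.1

**Part a).** Given $(Z,\pi)$, the variable $x'S_\lambda\varepsilon$ has mean zero and variance
$$\omega_n^2=\sigma_\varepsilon^2\,\pi'Z'S_\lambda^2Z\pi+\sigma_\varepsilon^2\sigma_\nu^2(1+\rho^2)\operatorname{tr}S_\lambda^2.$$
Since $\sigma_\nu^2(1+\rho^2)=\alpha^2\lambda^*/\gamma$, (D.1) gives
$$\frac{\omega_n^2}{n}=\frac{\alpha^2\sigma_\varepsilon^2}{\gamma}\,\frac{\operatorname{tr}[S_\lambda^2(K+\lambda^*I_n)]}{n}+o_p(1).$$
This is bounded away from zero with probability tending to one. To see this, combine (D.4) with the Cauchy–Schwarz inequality
$$(\operatorname{tr}S_\lambda K)^2\le\operatorname{tr}[S_\lambda^2(K+\lambda^*I_n)]\,\operatorname{tr}(K+\lambda^*I_n).$$

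Conditionally, we can write $x'S_\lambda\varepsilon=h'\zeta+\zeta'M\zeta$, where $\zeta\sim N(0,I_{2n})$ and $M$ is symmetric with bounded norm. For $j\ge2$, its $j$th cumulant is
$$2^{j-1}(j-1)!\operatorname{tr}M^j+2^{j-3}j!\,h'M^{j-2}h.$$
In absolute value this is at most a constant, depending on $j$, times $\omega_n^2$. Hence all conditional cumulants of $x'S_\lambda\varepsilon/\omega_n$ of order $j\ge3$ tend to zero in probability. The method of moments, applied along almost surely convergent subsequences, gives $x'S_\lambda\varepsilon/\omega_n\to_dN(0,1)$. Theorem 4.2 and Slutsky's lemma yield the limit law of $\widehat\beta_\lambda$.

By consistency, $\|\widehat\varepsilon-\varepsilon\|^2/n\to_p0$. Applying (D.2) with $M=S_\lambda^2$ and $M=I_n$ then shows that
$$\frac{\widehat\varepsilon'\widehat\varepsilon}{n}\cdot\frac{x'S_\lambda^2\widetilde x}{n}=\frac{\omega_n^2}{n}+o_p(1).$$
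This proves the claim on $\widehat{\rm Var}$.

Finally, the derivative $\dot S_l=\partial S_l/\partial l$ has trace zero and norm at most $1/l$. Thus $\mathrm E|x'\dot S_l\varepsilon|=O(\sqrt n)$ uniformly for $l$ near $\lambda$. Integrating over $l$ gives, for small $\eta$,
$$\mathrm E\sup_{|l-\lambda|\le\eta}|x'(S_l-S_\lambda)\varepsilon|\le C\eta\sqrt n.$$
Hence $x'(S_{\widehat\lambda}-S_\lambda)\varepsilon=o_p(\sqrt n)$. The norm bound also gives $x'(S_{\widehat\lambda}-S_\lambda)x=o_p(n)$. The claim on $\widehat\lambda$ follows.

**Part b).** Let $\lambda=\lambda^*$. Multiplying (D.3) by $S_\lambda$ and taking traces gives $\operatorname{tr}[S_\lambda^2(K+\lambda I_n)]=\lambda\widehat v\operatorname{tr}(S_\lambda K)$. By (D.4),
$$V_n(\lambda^*)=\frac{\gamma\sigma_\varepsilon^2}{\alpha^2\widehat J}.$$
The function $J$ is continuous and strictly increasing, with $J(1/\lambda)=\gamma$. Both claims now follow from Theorem 3.3.

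**Part c).** The first inequality and its equality case follow from Lemma 3.2. By (3.1), $s=s(v)=\gamma\int tv/(1+tv)\,dH$. Hence $s\le\gamma$, and also $s\le\gamma v=\gamma(1-s)/\lambda^*$. The latter gives
$$s\le\frac{\gamma}{\gamma+\lambda^*}=\frac{\alpha^2}{\alpha^2+(1+\rho^2)\sigma_\nu^2}\le R^2.$$
Theorem 3.4b now gives the upper bounds.

For sharpness, take the second example of Appendix C with $s$ close to one. Rescale it so that $\int t\,dH=1$, and choose $\alpha^2$ so that $\lambda^*$ equals its penalty. ∎

## Appendix F Proof of Corollary 5.1.1 and Theorem 5.2

Let $\ell_1,\dots,\ell_n$ be the eigenvalues of $K$, and work in its eigenbasis.

### Proof of Corollary 5.1.1

Put $\phi=\sigma_{\varepsilon\nu}/\sigma_\varepsilon^2$ and $r=x-\phi\varepsilon$. The map $(y,x)\mapsto(\varepsilon,r)$ has unit Jacobian. Given $Z$, the coordinates $\varepsilon_i$ and $r_i$ are independent centered normal variables, with variances $\sigma_\varepsilon^2$ and
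$$g_i=n\alpha^2\ell_i/k+\sigma_\nu^2(1-\rho^2).$$
Use $\phi$, $\sigma_\varepsilon^2$, $\alpha^2$ and $\sigma_\nu^2(1-\rho^2)$ as nuisance parameters. The score for $\beta$ is
$$\sum_i\varepsilon_ir_i\Big(\frac1{\sigma_\varepsilon^2}-\frac{\phi^2}{g_i}\Big)+\phi\sum_i\Big(\frac{\varepsilon_i^2}{\sigma_\varepsilon^2}-\frac{r_i^2}{g_i}\Big).$$
The second sum lies in the span of the three variance scores, and these are orthogonal to every $\varepsilon_ir_i$. The score for $\phi$ is $\sum_i\varepsilon_ir_i/g_i$.

Let $g_A$ and $g_H$ be the arithmetic and harmonic means of the $g_i$. Projecting out the nuisance scores leaves $\sigma_\varepsilon^{-2}\sum_i\varepsilon_ir_i(1-g_H/g_i)$. Its variance is $\mathcal I_n=n(g_A-g_H)/\sigma_\varepsilon^2$.

Since $g_i=(n\alpha^2/k)(\ell_i+\lambda_n)$ with $\lambda_n\to(1-\rho^2)/F$, the stated formula follows. The remaining claims follow from Lemma 3.2 and Theorems 3.3 and 3.4b, as in Appendix E. ∎

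### Proof of Theorem 5.2

**Part a).** Let $\Pi$ be the projection onto the vectors in $\mathbb R^n$ with zero sum. Put $D=\Pi\operatorname{diag}(\ell)\Pi\succeq0$ and $h=\Pi\ell\ne0$. By (D.3), the vector of eigenvalues of $S_\lambda$ is $\lambda\widehat v\,(D+\lambda I_n)^{-1}h$. Up to a factor that does not depend on $\lambda$, $V_n(\lambda)$ therefore equals
$$\frac{h'(D+\lambda^*I_n)(D+\lambda I_n)^{-2}h}{\big(h'(D+\lambda I_n)^{-1}h\big)^2}.$$

Let $D$ have eigenvalues $d_j$, and let $h_j$ be the corresponding coordinates of $h$. Let $X$ take the value $(d_j+\lambda^*)/(d_j+\lambda)$ with probability proportional to $h_j^2/(d_j+\lambda^*)$. Then
$$\frac{V_n(\lambda)}{V_n(\lambda^*)}=\frac{\mathrm EX^2}{(\mathrm EX)^2}\ge1.$$
The upper bound is Kantorovich's inequality. Indeed, $X$ lies between $1$ and $\tau=\lambda^*/\lambda$, so
$$\mathrm EX^2\le(1+\tau)\mathrm EX-\tau\le\frac{(1+\tau)^2}{4\tau}(\mathrm EX)^2.$$

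**Part b).** We first let $n\to\infty$ and then $\lambda\downarrow0$.

For normal instruments, the spectrum of $K$ converges to a nondegenerate Marchenko–Pastur law on $[(\sqrt\gamma-1)^2,(\sqrt\gamma+1)^2]$. In (5.1) we may replace $S_\lambda$ by $S_\lambda/\lambda=\widehat vI_n-(K+\lambda I_n)^{-1}$. As $\lambda\downarrow0$, the limit of the numerator then stays bounded. The limit of the denominator tends to $(\mathrm E[\ell]\,\mathrm E[1/\ell]-1)^2>0$, where $\ell$ follows the limiting law. The limit of $V_n(\lambda)$ is thus bounded.

Now let $z_i=0$ with probability $\lambda$, and let $z_i\sim N(0,I_k/(1-\lambda))$ otherwise. The nonzero block of $K$ has a Marchenko–Pastur limit supported above $(\sqrt\gamma-1)^2$. Hence the limit of $\widehat v$ is at most $1+(\sqrt\gamma-1)^{-2}$. By (D.4), the limit of $\operatorname{tr}(S_\lambda K)/n$ is $O(\lambda)$.

On the zero rows, $S_\lambda$ acts as multiplication by $-\widehat s$, and the limit of $\widehat s$ is $1-O(\lambda)$. The numerator of the second fraction in (5.1) therefore has a limit of at least $\lambda^*\lambda(1-O(\lambda))$. So the limit of $V_n(\lambda)$ is at least a positive constant times $1/\lambda$, which proves the claim. ∎
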